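# From Reading to Steering Linear Concepts: A Sharp Threshold at Latent Dimension $2^n+n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned concept has two uses. One can read its value on a data point, or one can steer it, changing that value and nothing else. Rajendran et al. showed that $n$ linear concepts can be read from $n+2$ datasets under unknown nonlinear mixing, whatever the latent dimension $d$. We determine how far this extends to steering. Their filtered datasets never identify steering when $d>n$. For the resampled datasets that they propose as an alternative, and $d\ge n+4$, steering can be identifiable from $m+1$ labelled, unpaired datasets if and only if
$$d\le\min\{m+1,\;2^n+n\}.$$
The impossibility holds for every smooth model. An explicit perturbation of the Gaussian attains the threshold. For $d\ge 2n$, almost every Gaussian mixture with enough components attains it up to an additive 3.

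## 1 Introduction

Interpretable representations are meant to serve two purposes. The first is measurement: given an image, report how red the object is. The second is control: produce the same image with a redder object. Both use the same linear directions in latent space, so one might expect them to need similar data.

Rajendran, Buchholz, Aragam, Schölkopf and Ravikumar [1] developed a theory of measurement. The data are $X=f(Z)$ with $Z\in\mathbb R^d$ and $f$ unknown, and $n$ atomic concepts form the rows of a matrix $A$. They prove that $n+2$ suitably diverse datasets identify the concept values $Af^{-1}(x)$ up to simple transformations. The main attraction of this count is that it does not involve $d$.

Their application to language models concerns control. The ideal edit there adds the vector $A^+\delta$ to the latent representation, which shifts the concepts by $\delta$ and preserves every orthogonal concept [1, Appendix D.3]. For this application they assume that the nonlinearity has already been learned. We ask whether their theorem can be strengthened to identify the edit itself.

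The answer depends on how the datasets arise. The main model of [1] *filters* a base population by concept value. Its Appendix C proposes, for future study, a model that *resamples* the concept values instead. Neither operation acts directly on the $d-n$ remaining coordinates, and for filtering [1] argues that these cannot be recovered. We show that resampling can recover them as a block, even when there are $2^n$ of them, and never when there are more.

Take the illustration in [1], where $d=1000$ and seven datasets suffice to read five concepts. No number of datasets built from those five concepts identifies how to steer them. At least ten concepts and 1000 datasets are required. These numbers suffice for an explicit base distribution, and ten concepts with 1003 datasets suffice generically.

This paper makes three contributions.

1. We prove that identifiable steering requires at least $d$ datasets, and also $d\le 2^n+n$ however many datasets are available.
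2. We construct models that attain both bounds exactly.
3. We show that generic base distributions attain both bounds up to an additive 3.

## 2 Related work

**Concept and causal representation learning.** Work following [1] has broadened the models in which concept values are identifiable [2, 3]. Recovery of all latent variables from unpaired interventions under nonlinear mixing is usually proved by intervening on every variable [4, 5]. Logarithmically many environments suffice under linear mixing [6] or with paired samples [7]. In our results it is the number of *manipulated variables* that is logarithmic.

**Steering and counterfactuals.** Paired samples identify unchanged content [8] and steering vectors [9]. Without pairs, counterfactuals are identifiable for a monotone scalar residual, and generally not for a multidimensional one [10]. Simai et al. [11] obtain exact steering when the residual law has no measure-preserving symmetry, which excludes laws with a density. Venkatesh and Kurapath [12] study a different ambiguity, caused by null spaces inside a fixed network.

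Closest in aim is content identification from unaligned domains [13, 14]. As stated in [14], it assumes that every set of positive probability that is not determined by the content has different probabilities in two domains. Finitely many positive densities never satisfy this. Indeed, split the space by the sign of a style coordinate, and use Lyapunov's convexity theorem to bisect all the densities simultaneously on each side. Joining one half of the first side to either half of the second gives two sets of probability $1/2$ in every domain, and at most one of them is determined by the content. Our results use no such assumption.

**Techniques.** Measure-preserving maps are the standard obstruction to identifiability [15, 16]. In particular, Buchholz et al. [4] show that $d-2$ interventions cannot identify the mixing in their Gaussian model, and our bound $d\le m+1$ uses the same idea. What is new here is the ceiling $2^n+n$ and the matching identifiability results. One step of our construction is analogous to universal rigidity of bipartite frameworks [17], and its last step is the monotonicity argument of [10]. The generic result uses Hilbert's coefficient-counting argument against superpositions of functions of fewer variables (see [18]).

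## 3 Setup

### 3.1 Generative model

Fix a $d$-dimensional data manifold $\mathcal X$ and an integer $1\le n<d$. A *model* is a triple $(f,p,A)$, with base data $X^0=f(Z)$ and $Z\sim p$. Smooth means $C^\infty$.

**Assumption 1 (Regularity).** The map $f:\mathbb R^d\to\mathcal X$ is a smooth diffeomorphism. The density $p$ and its marginals on all linear subspaces are positive and smooth. The rows $a_1,\dots,a_n$ of $A$, called *atoms*, are linearly independent.

**Definition 1 (Steering).** The concept values of $x$ are $c(x)=Af^{-1}(x)$. For $\delta\in\mathbb R^n$, the steering map is
$$\Gamma_\delta(x)=f\big(f^{-1}(x)+A^+\delta\big),$$
where $A^+$ is the pseudoinverse.

### 3.2 Data distributions

A *design* consists of nonempty sets $S^1,\dots,S^m$ covering $[n]$ and valuations $b^e\in\mathbb R^{S^e}$. Let $r\le 2^n-1$ be the number of distinct sets among the $S^e$. Write $A_S$ for the rows of $A$ indexed by $S$, and $\gamma$ for the standard Gaussian density in any dimension.

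**Definition 2 (Concept datasets).** Dataset $e$ has the law $P^e$ of $f(Z^e)$. With $S=S^e$, there are two versions.

- *Filtering* [1, Definition 3]: $Z^e$ has density proportional to $p(z)\gamma(A_Sz-b^e)$.
- *Resampling* [1, Appendix C, second option]: $Z^e=Z+A_S^+(b^e+\zeta-A_SZ)$, where $\zeta\sim N(0,I)$ is independent of $Z$.

Unit variance is a normalization of the atoms and valuations. Resampling describes an experiment that randomizes some concepts and leaves everything orthogonal to them alone. The learner sees only the $m+1$ laws $P^0,\dots,P^m$, and never the same unit before and after resampling.

**Definition 3 (Identifiability).** Steering is identifiable for a model and a design if every model that generates the same $P^0,\dots,P^m$ under that design has the same maps $\Gamma_\delta$.

The labels $(S^e,b^e)$ are thus known, as in a designed experiment, whereas [1] allows unknown labels. This strengthens our lower bounds and is a restriction on our positive results. The mixing, the base density and the atoms, including the angles between them, are unknown.

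## 4 Main Result

We first dispose of filtering.

**Proposition 1.** *Under filtering, steering is not identifiable for any model or design.*

From now on, all concept datasets are resampled. Our positive results use the following condition, which by itself identifies the concept values.

**Assumption 2 (Anchors).** We have $S^1=\dots=S^{n+1}=[n]$, and $b^1,\dots,b^{n+1}$ are affinely independent.

**Theorem 1.**

*(a) For every model and design, identifiability of steering implies $d\le\min\{m,n+r\}+1$.*

*(b) Let $n+4\le d\le 2^n+n$. There are a design with $m+1=d$ datasets, orthonormal atoms, and a real-analytic density $p$ such that the concept values and steering are identifiable for every $f$. The ratio $p/\gamma$ can be made uniformly as close to $1$ as desired.*

*Consequently, for $d\ge n+4$, some model and design with parameters $(d,n,m)$ have identifiable steering if and only if $d\le\min\{m+1,2^n+n\}$.*

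The last statement follows because $r\le2^n-1$ and additional datasets preserve identifiability. In part (b), the competing models range over all of Assumption 1.

**Example.** Let $\Phi$ be the Gaussian distribution function and $\chi_j(x)=\sqrt2\cos(j\pi\Phi(x))$. For $z=(c,u)\in\mathbb R^2\times\mathbb R^4$ and small $\epsilon>0$, the construction gives
$$p(z)=\gamma(z)\big(1+\epsilon\chi_1(c_1)\chi_1(c_2)\big)\Big(1+\epsilon\sum_{j=1}^3\big(\chi_j(c_1)+\chi_j(c_2)\big)\chi_1(u_j)\Big).$$
Six datasets identify steering: the base, three anchors, and one for each atom. In dimension seven, no model with two atoms has identifiable steering.

A special density is needed only very near the threshold.

**Theorem 2.** *Fix $A$ and a design that satisfies Assumption 2, contains every singleton, and has $r\ge d-n+2$. There is $J_0$ such that, for all $J\ge J_0$ and Lebesgue-almost every mixture $p$ of $J$ Gaussians, steering is identifiable for every $f$.*

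*In particular, $d+3$ datasets suffice generically whenever $2n-1\le d\le 2^n+n-3$.*

For the count, take the base, the $n+1$ anchors, and $d-n+1$ distinct proper subsets that include the singletons.

**Remark 1.** Both proofs identify the $d-n$ coordinates orthogonal to the atoms up to a diffeomorphism of $\mathbb R^{d-n}$. These coordinates have the same law in every dataset.

**Remark 2.** Exponential reach requires joint resampling and a non-Gaussian base. If every $S^e$ is a singleton, Theorem 1(a) forces $d\le2n+1$. The same bound holds for every design when $p$ is Gaussian (Appendix A.1).

The proofs are in Appendix A. The idea is that resampling a set $S$ reveals, at each data point, one number measuring how the remaining concepts depend on the orthogonal coordinates. There are only $2^n-1$ such numbers. If these and the concept values leave two directions free, an incompressible flow in those directions changes the steering maps without changing any dataset. For the converse, we turn a competing model into a family of isometries into a Hilbert space, and show that the data force all of them to coincide.

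## 5 Conclusion

The dimension-free guarantee of [1] does not extend from reading to steering. Steering needs at least one dataset per latent dimension, although about $\log_2 d$ manipulated concepts can supply all those datasets. Our results concern population distributions. Sample complexity, unknown labels, and the exact additive constant for generic densities remain open.

## A Proofs of the main results

We prove the lower bounds in A.1 and describe the competing models in A.2. Appendix A.3 contains the construction, and A.4 proves Theorem 2.

Put $k=d-n$, and let the columns of $W$ be an orthonormal basis of $\ker A$. Write
$$z=\sum_i t_ia_i+Wu,\qquad c=Az=Gt,\qquad G=AA^\top.$$
We also regard $c,t,u$ as functions on $\mathcal X$. Steering is the translation $(c,u)\mapsto(c+\delta,u)$. We use the letter $p$ for all marginal and conditional base densities.

Let $S=S^e$ and $T=[n]\setminus S$. Resampling adds a combination of the atoms in $S$, so it has the following property.

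> **(R)** Under $P^e$, the vector $c_S\sim N(b^e,I)$ is independent of $(t_T,u)$, and $(t_T,u)$ has its base law.

With $K_S=G_{TS}G_{SS}^{-1}$, we have
$$c_T-K_Sc_S=(G_{TT}-G_{TS}G_{SS}^{-1}G_{ST})\,t_T.\tag{1}$$
The matrix on the right is invertible. Hence $(c_S,t_T,u)$ are linear coordinates, and $Z^e$ has density
$$p^e\propto\gamma(c_S-b^e)\,p(t_T,u).\tag{2}$$

### A.1 Proofs of the lower bounds

Let $\varphi\ne\mathrm{id}$ be a diffeomorphism of $\mathbb R^d$ that equals the identity outside a compact set. Then $f$ and $f\circ\varphi^{-1}$, with the same $A$, have different steering maps. Otherwise $\varphi(z)=\varphi(z+A^+\delta)-A^+\delta$ for all $z$ and $\delta$, and taking $\delta$ large gives $\varphi(z)=z$.

*Proof of Proposition 1.* Since $k\ge1$, there is such a $\varphi$ that preserves $c$. The density $\varphi_*p$ satisfies Assumption 1, because it is a positive, smooth, compactly supported modification of $p$. Filtering reweights by a function of $c$, so it commutes with $\varphi_*$. Thus $(f\circ\varphi^{-1},\varphi_*p,A)$ generates the same datasets. ∎

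**Lemma 1.** *If $g:\mathbb R^d\to\mathbb R^\ell$ is smooth and $\ell\le d-2$, then some compactly supported diffeomorphism $\varphi\neq\mathrm{id}$ satisfies $\varphi_*p=p$ and $g\circ\varphi=g$.*

*Proof.* The rank of $Dg$ is constant near a point where it is maximal. The constant rank theorem gives local coordinates $y$ in which $g$ does not depend on $y_{d-1}$ or $y_d$. Let $\pi(y)$ be the density of $p$ in this chart, and let $\beta\ne0$ be smooth with compact support in the chart. The vector field
$$Y=\frac1\pi\,(0,\dots,0,\partial_d\beta,-\partial_{d-1}\beta)$$
is nonzero and satisfies $\operatorname{div}(\pi Y)=0$ and $Dg\,Y=0$. Extend it by zero and take its flow for a short time. ∎

*Proof of Theorem 1(a).* Let $g$ consist of the $m$ ratios $p^e/p$. Alternatively, let it consist of $c$ and one such ratio for each distinct set, which gives $n+r$ components. By (2), every ratio $p^e/p$ is a function of $g$ in either case.

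If $d\ge\min\{m,n+r\}+2$, Lemma 1 therefore gives a map $\varphi$ that preserves $p$ and every $p^e$. The model $(f\circ\varphi^{-1},p,A)$ has the same datasets and different steering maps. ∎

For Gaussian $p$, the ratios $p^e/p\propto\gamma(c_S-b^e)\,p(t_T\mid u)/p(t\mid u)$ depend only on $t$ and $\mathbb E[t\mid u]$. Lemma 1 with $\ell=2n$ then proves the last claim of Remark 2.

### A.2 The form of a competing model

Let $\nu$ be the base law of $u$. For $T\subseteq[n]$, define
$$H_T(t_T,u)=\frac{p(u\mid t_T)}{p(u)}.$$
Let $\mathcal T$ be the family of nonempty complements $[n]\setminus S^e$.

**Lemma 2.** *Under Assumption 2, a competing model with the same datasets has the same concept values. It also determines diffeomorphisms $\psi_t$ of $\mathbb R^k$, smooth jointly in $(t,u)$, with the following properties.*

1. *Each $\psi_t$ preserves $\nu$, and $\psi_0=\mathrm{id}$.*
2. *For $T\in\mathcal T$, the function $H_T(t_T,\psi_t(u))$ depends only on $(t_T,u)$.*
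3. *This function equals $\mathbb E[H_{[n]}(t,\psi_t(u))\mid t_T]$ almost everywhere, where $u$ is held fixed and $t$ has its base law.*
4. *If $\psi_t=\mathrm{id}$ for all $t$, then the two models have the same steering maps.*

*Proof.* Mark the competitor with tildes. By (2), both models satisfy
$$\log\frac{dP^e}{dP^1}=\langle b^e-b^1,c\rangle-\tfrac12\big(|b^e|^2-|b^1|^2\big),\qquad 2\le e\le n+1.$$
The vectors $b^e-b^1$ form a basis, so $\tilde c=c$.

The change of coordinates therefore has the form $u=\Psi_t(\tilde u)$, where $t=G^{-1}c$ and each $\Psi_t$ is a diffeomorphism. Under $P^1$, both $u$ and $\tilde u$ are independent of $c$. Hence $(\Psi_t)_*\tilde\nu=\nu$ for almost every $t$, and for every $t$ by continuity. Set $\psi_t=\Psi_t\circ\Psi_0^{-1}$. This gives property 1. If $\psi_t\equiv\mathrm{id}$, then $u=\Psi_0(\tilde u)$, which gives property 4.

Fix $S=S^e$ with complement $T\in\mathcal T$. By (R) and (1), both $V=c_T-K_Sc_S$ and $V+(K_S-\tilde K_S)c_S$ are independent of $c_S$ under $P^e$. So the law of $V+(K_S-\tilde K_S)y$ is the same for almost every $y$. No probability law is invariant under a nonzero translation, and therefore $K_S=\tilde K_S$. By (1), $t_T$ and $\tilde t_T$ are invertible linear functions of each other.

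By (R), the conditional density of $u$ given $c$ is $p(u\mid t_T)$ under $P^e$ and $p(u)$ under $P^1$. Writing $P^e_c$ for the law of $c$, we obtain
$$H_T=\frac{dP^e}{dP^1}\Big/\frac{dP^e_c}{dP^1_c}(c).$$
The same formula holds for $T=[n]$ with $e=0$. Its right side is common to both models. Thus, for $T\in\mathcal T\cup\{[n]\}$,
$$H_T(t_T,\psi_t(u))=\tilde H_T\big(\tilde t_T,\Psi_0^{-1}(u)\big).$$
This proves property 2. Property 3 follows from $\tilde p(\tilde u\mid\tilde t_T)=\mathbb E[\tilde p(\tilde u\mid\tilde t)\mid\tilde t_T]$, since conditioning on $\tilde t_T$ is the same as conditioning on $t_T$. ∎

### A.3 Proof of Theorem 1(b)

**Step 1: The design.** Put $s=k-2$. Then $2\le s\le2^n-2$, and in particular $n\ge2$. List the nonempty subsets of $[n]$ in order of size as $T_1,T_2,\dots$, with $T_i=\{i\}$ for $i\le n$ and $T_{n+1}=\{1,2\}$. Define
$$\mathcal T=\{T_1,\dots,T_s\},\qquad R=T_{\max(s,n)+1},\qquad n_0=\min(s,n).$$
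These choices have three immediate consequences.

- The family $\mathcal T$ is closed under taking nonempty subsets.
- We have $|R|\ge2$. Every nonempty proper subset of $R$ lies in $\mathcal T$, and no member of $\mathcal T$ contains $R$.
- Every $T\in\mathcal T$ omits some $i\le n_0$.

Use $n+1$ anchors and, for each $T\in\mathcal T$, one dataset with $S=[n]\setminus T$ and any valuation. Including the base, this gives $n+s+2=d$ datasets.

**Step 2: The density.** Take the atoms to be coordinate vectors, so that $t=c$. The functions $\chi_j=\sqrt2\cos(j\pi\Phi)$, $j\ge1$, are bounded and analytic. They are centred and orthonormal under $\gamma$, and $\chi_1$ is injective.

Let $\mathbf e_1,\dots,\mathbf e_{s+1}$ be the standard basis of $\mathbb R^{s+1}$, and put
$$\omega_{T_l}(c_{T_l})=\begin{cases}\sum_{j=1}^{s+1}\chi_j(c_l)\,\mathbf e_j,&l\le n_0,\\[3pt] \big(\prod_{i\in T_l}\chi_2(c_i)\big)\,\mathbf e_{l+1},&n_0<l\le s,\end{cases}\qquad w=\sum_{T\in\mathcal T}\omega_T.$$
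Let $h_U=\prod_{i\in U}\chi_1(c_i)$ and $\xi(u)=(\chi_1(u_1),\dots,\chi_1(u_{k-1}))\in\mathbb R^{s+1}$. For small $\epsilon>0$, define
$$\rho(c)=\gamma(c)\big(1+\epsilon h_R(c)\big),\qquad p(c,u)=\rho(c)\,\gamma(u)\big(1+\epsilon\langle w(c),\xi(u)\rangle\big).$$
This is a positive analytic density with $c$-marginal $\rho$. It is a Schwartz function, so Assumption 1 holds. Also, $p/\gamma\to1$ uniformly as $\epsilon\to0$.

**Step 3: Conditional expectations.** Let $w_T=\mathbb E_\rho[w\mid c_T]$. For $T\in\mathcal T\cup\{\emptyset\}$ we have $R\not\subseteq T$, so $c_T$ is standard Gaussian under $\rho$. Consequently
$$w_T=\mathbb E_\gamma[w\mid c_T]+\epsilon\,\mathbb E_\gamma[h_Rw\mid c_T].$$
The first term is $\sum_{\emptyset\ne U\subseteq T}\omega_U$. In the second term, a monomial of $w$ survives only if it contains $\chi_1(c_i)$ for every $i\in R\setminus T$. The only monomials containing $\chi_1$ are the terms $\chi_1(c_i)\mathbf e_1$. Hence the second term is $\epsilon h_{R\setminus\{i\}}\mathbf e_1$ if $R\setminus T=\{i\}$, and it is zero otherwise. Equivalently,
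$$w_T=\sum_{\emptyset\ne U\subseteq T}\omega'_U,\qquad \omega'_U=\begin{cases}\omega_U+\epsilon h_U\mathbf e_1,&U=R\setminus\{i\}\text{ for some }i\in R,\\ \omega_U,&\text{otherwise.}\end{cases}\tag{3}$$
In particular $\mathbb E_\rho w=0$. So $\nu$ is standard Gaussian, and for every $T\subseteq[n]$,
$$H_T=1+\epsilon\langle w_T(c_T),\xi(u)\rangle,\qquad\text{where } w_{[n]}=w.\tag{4}$$

We need two properties of these vectors.

> **(P1)** For each $i\le n_0$, the values of $w_{\{i\}}$ span $\mathbb R^{s+1}$. The functions $w_{\{i\}}:\mathbb R\to\mathbb R^{s+1}$ with $i\in R$ all coincide.
>
> **(P2)** For almost every $c$, the vectors $w(c)$ and $w_T(c_T)$, $T\in\mathcal T$, span $\mathbb R^{s+1}$.

By (3), $w_{\{i\}}=(\chi_1,\dots,\chi_{s+1})$, except that the first entry is multiplied by $1+\epsilon$ when $|R|=2$ and $i\in R$. This proves (P1).

For (P2), induction on $|U|$ in (3) shows that the span contains every $\omega'_U$ with $U\in\mathcal T$. It therefore contains
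$$\sum_{U\in\mathcal T}\omega'_U-w=\epsilon\Big(\sum_{i\in R}h_{R\setminus\{i\}}\Big)\mathbf e_1.$$
The coefficient is a nonzero analytic function, so it vanishes only on a null set. For almost every $c$, the span thus contains $\mathbf e_1$, hence every $\omega_U$, and hence $\mathbf e_{n_0+2},\dots,\mathbf e_{s+1}$. The vectors $\omega_{\{i\}}$ supply the remaining coordinates whenever $\det[\chi_{j+1}(c_i)]_{i,j\le n_0}\ne0$. This determinant is analytic, and it is not identically zero because the $\chi_j$ are linearly independent. This proves (P2).

**Step 4: Rigidity from the resampled datasets.** Take any competing model, with $\psi_c$ as in Lemma 2. Define
$$L_c:\mathbb R^{s+1}\to L^2(\nu),\qquad L_c\lambda=\langle\lambda,\xi\circ\psi_c\rangle.$$
Each $L_c$ is a linear isometry, because $\psi_c$ preserves $\nu$ and the entries of $\xi$ are orthonormal. Our goal is to show that $L_c$ does not depend on $c$.

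By (4) and property 2 of Lemma 2, the vector
$$y_T(c_T):=L_cw_T(c_T)$$
depends only on $c_T$, for each $T\in\mathcal T$.

Choose distinct $i,i'\in R$, and let $g=w_{\{i\}}=w_{\{i'\}}$. Taking $c_i=c_{i'}$ shows that $y_{\{i\}}$ and $y_{\{i'\}}$ are the same function. Taking $c_i=\alpha$ and $c_{i'}=\beta$ then gives
$$\langle y_{\{i\}}(\alpha),y_{\{i\}}(\beta)\rangle=\langle g(\alpha),g(\beta)\rangle\qquad\text{for all }\alpha,\beta\in\mathbb R.$$
The two families have the same Gram matrix, and the values of $g$ span $\mathbb R^{s+1}$. So there is a single linear isometry $L:\mathbb R^{s+1}\to L^2(\nu)$ with $y_{\{i\}}=Lw_{\{i\}}$.

This identity propagates. Suppose that $y_{\{j\}}=Lw_{\{j\}}$, and let $T\in\mathcal T$ omit $j$. Since $L_c$ is an isometry,
$$\langle y_T(c_T),Lw_{\{j\}}(c_j)\rangle=\langle w_T(c_T),w_{\{j\}}(c_j)\rangle.$$
Vary $c_j$ with $c_T$ fixed. By (P1), the adjoint $L^*$ satisfies $L^*y_T=w_T$. Since $\|y_T\|=|w_T|$, it follows that
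$$\|y_T-Lw_T\|^2=2|w_T|^2-2\langle L^*y_T,w_T\rangle=0.$$
Apply this first to the other singletons in $\mathcal T$. Every member of $\mathcal T$ omits one of these singletons or $\{i\}$, so a second application gives
$$L_cw_T(c_T)=Lw_T(c_T)\qquad\text{for all }c\text{ and all }T\in\mathcal T.\tag{5}$$

**Step 5: Rigidity from the base dataset.** Let $D(c)=L_cw(c)-Lw(c)$. By property 3 of Lemma 2, together with (4) and (5),
$$\mathbb E_\rho[D\mid c_T]=y_T-Lw_T=0\qquad(T\in\mathcal T).$$
Now $w$ is a sum of functions of the blocks $c_T$. All integrands are bounded, so
$$\mathbb E_\rho\langle D,Lw\rangle=\sum_{T\in\mathcal T}\mathbb E_\rho\langle D,L\omega_T(c_T)\rangle=0.$$
On the other hand, $\|D+Lw\|=\|Lw\|$ because $L_c$ and $L$ are both isometries. Expanding gives $\|D\|^2=-2\langle D,Lw\rangle$. Hence $\mathbb E_\rho\|D\|^2=0$, and $L_cw(c)=Lw(c)$ for almost every $c$.

Combining this with (5) and (P2) gives $L_c=L$ for almost every $c$. By continuity, $\xi\circ\psi_c$ does not depend on $c$, so it equals $\xi\circ\psi_0=\xi$. Since $\chi_1$ is injective, $\psi_c$ fixes $u_1,\dots,u_{k-1}$.

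**Step 6: The last coordinate.** Fix $c$ and $u_1,\dots,u_{k-1}$. The last entry of $\psi_c$ is then a diffeomorphism $\tau$ of $\mathbb R$, with $\tau'=\det D\psi_c$. This determinant is continuous in $c$, never vanishes, and equals $1$ at $c=0$. So $\tau$ is increasing.

Preservation of $\nu$ gives $\gamma(\tau(x))\tau'(x)=\gamma(x)$. Integrating from $-\infty$ yields $\Phi\circ\tau=\Phi$, so $\tau=\mathrm{id}$. Therefore $\psi_c=\mathrm{id}$ for all $c$, and Lemma 2 finishes the proof. ∎

### A.4 Proof of Theorem 2

Here $|\mathcal T|=r-1\ge k+1$. In particular $n\ge2$, and $\mathcal T$ contains every set $[n]\setminus\{i\}$.

Put $N=2kn+1$. By a *jet* we mean a Taylor polynomial of order $N$. Let $\mathcal J$ be the vector space of tuples of jets indexed by $T\in\mathcal T$, where entry $T$ is in the variables $(t_T,u)$.

Call a tuple of smooth germs $F_T(t_T,u)$ at the origin *flexible* if there is a smooth germ $\theta:(\mathbb R^n,0)\to(\mathbb R^k,0)$ such that:

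- $D\theta$ has constant rank $q\ge1$;
- each column of $D\theta$ is either nonzero at the origin or identically zero;
- $F_T(t_T,\theta(t))$ depends only on $t_T$, for every $T\in\mathcal T$.

**Step 1: Flexible tuples satisfy a polynomial equation.** We show that some nonzero polynomial $\Delta$ on $\mathcal J$ vanishes on the jets of all flexible tuples.

The spaces of jets in $n$ and $n-1$ variables have dimensions $M=\binom{N+n}{n}$ and $M'=\binom{N+n-1}{n-1}$. Our choice of $N$ gives
$$M/M'=(N+n)/n>2k+1.\tag{6}$$

Call $T$ *immersive* if $t\mapsto(t_T,\theta(t))$ is an immersion at the origin. Let $I$ index the nonzero columns of $D\theta$, so $|I|\ge q$. The set $[n]\setminus\{i\}$ is immersive for each $i\in I$.

We claim that, for some $0\le a\le k$, there are $a+1$ immersive sets, and the jet of $\theta$ is a polynomial function of at most $aM+kM'$ parameters. There are three cases.

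- If $q=n$, every set in $\mathcal T$ is immersive. Take $a=k$.
- If $q<n$ and $|I|>q$, the constant rank theorem factors $\theta$ through $(\mathbb R^q,0)$. The jets of the two factors have at most $qM$ and $kM'$ coefficients. Take $a=q$.
- If $|I|=q<n$, then $\theta$ depends on fewer than $n$ variables. Take $a=0$.

Fix the jet of $\theta$ and an immersive $T$. An immersion has a local left inverse. Hence the linear map from the jet of $F_T$ to the jet of $F_T(t_T,\theta(t))$ is onto a space of dimension $M$. Requiring the result to involve only $t_T$ imposes at least $M-M'$ independent linear conditions. Conditions from different sets $T$ concern different entries of the tuple, so their ranks add.

Now fix $q$, $I$ and the $a+1$ immersive sets. Consider the pairs, consisting of parameters for which these sets are immersive and a tuple in $\mathcal J$, that satisfy the linear conditions above. They form a semialgebraic set of dimension at most
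$$aM+kM'+\dim\mathcal J-(a+1)(M-M')\le\dim\mathcal J-M+(2k+1)M'.$$
By (6), this is less than $\dim\mathcal J$.

Projection does not increase the dimension of a semialgebraic set, and a semialgebraic set has the same dimension as its Zariski closure [19, §2.8]. So the projection to $\mathcal J$ lies in the zero set of a nonzero polynomial. Let $\Delta$ be the product of these polynomials over the finitely many choices.

**Step 2: A criterion for identifiability.** Let
$$F_T=p(t_T\mid u)=p(t_T)H_T,$$
and let $\Delta_p(z)$ be the value of $\Delta$ on the jets of these functions centred at $z$. We show that steering is identifiable if $\Delta_p\ne0$ on a dense set.

Suppose that a competitor has $\psi_t\not\equiv\mathrm{id}$. Then $D_t\psi_t(u)\ne0$ on a nonempty open set. Shrink this set so that the rank is constant and each column is either nowhere zero or identically zero. Its image $\Omega$ under the diffeomorphism $(t,u)\mapsto(t,\psi_t(u))$ is open.

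At a point $(t^0,\psi_{t^0}(u^0))\in\Omega$, take $\theta(t)=\psi_{t^0+t}(u^0)-\psi_{t^0}(u^0)$. By property 2 of Lemma 2, the germs of the $F_T$ centred at this point are flexible. So $\Delta_p$ vanishes on $\Omega$, which proves the criterion.

**Step 3: Gaussian mixtures.** The change to coordinates $(t,u)$ acts linearly and invertibly on means and covariances, so we may work in these coordinates. For a Gaussian mixture, $\Delta_p(z)$ is analytic in $z$. It therefore suffices to have $\Delta_p(0)\neq0$. This number is analytic in the positive weights, the means and the positive definite covariances, which range over a connected parameter space. It remains to find one mixture of $J$ components for which it is nonzero.

Let $\Lambda$ send a density to the jets at the origin of its marginals $p(t_T,u)$, for $T\in\mathcal T\cup\{\emptyset\}$. This map is linear. Let $J_0$ be the dimension of its target.

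The images of the Gaussians $N(\mu,I)$ span that target. Otherwise some nonzero linear functional annihilates all of them. After we divide by the Gaussian factor coming from $u$, this reads
$$\sum_{T\in\mathcal T\cup\{\emptyset\}}Q_T(\mu)\,e^{-|\mu_T|^2/2}=0\qquad\text{for all }\mu\in\mathbb R^d.$$
The $Q_T$ are polynomials, and they are not all zero because the Hermite polynomials are linearly independent. Along a generic ray, the exponential rates are distinct and every nonzero $Q_T$ restricts to a nonzero polynomial. The most slowly decaying nonzero term cannot cancel, which is a contradiction.

For $J\ge J_0$, choose $J$ Gaussians whose images span. Their combinations with positive weights fill an open subset of the target of $\Lambda$. Normalizing the weights does not change $F_T=p(t_T,u)/p(u)$. For a fixed jet of $p(u)$, division by $p(u)$ is a linear bijection of $\mathcal J$. The jets of $(F_T)_{T\in\mathcal T}$ therefore cover a nonempty open subset of $\mathcal J$, on which $\Delta$ cannot vanish identically. ∎
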